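\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\operatorname{TV}}

\title{\textbf{Smooth exact transport from the Gaussian to singular Boltzmann distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rehman and Friesecke \cite{RF26} showed that the collision singularities of molecular potentials rule out Lipschitz transport maps from a reference density bounded below on a bounded domain. They left open whether a regular map exists from the Gaussian. We prove that it does. The unregularized Boltzmann distribution of a molecule in a box or a harmonic trap is the exact image of the standard Gaussian under a diffeomorphism onto an open set of full measure, with globally bounded derivatives of every positive order. More generally, a Gibbs measure with a smooth semialgebraic potential on a connected domain admits such a map if and only if its tails are sub-Gaussian. No convexity is assumed. The proof combines resolution of singularities with a heat flow.

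For reference densities bounded below on a ball in $\R^d$, we find the sharp exponents in the obstruction. Exact maps exist in $W^{1,p}$ for all $p<d$ and for no $p>d$, and the best $L$-Lipschitz map has error $L^{-d+o(1)}$ in total variation and $L^{-d/2+o(1)}$ in the Wasserstein-2 distance.
\end{abstract}

\section{Introduction}

The purpose of this paper is to determine how regular an exact transport map to a molecular Boltzmann distribution can be.

A Boltzmann generator \cite{NOKW19} is an invertible map trained to push a simple prior, typically a Gaussian, to the equilibrium distribution of a molecule. Rehman and Friesecke \cite{RF26} recently developed an approximation theory for this method. Their starting point is a negative result. The Boltzmann density vanishes where two atoms collide, so it is not a Lipschitz image of any density which is bounded below on a bounded domain. They therefore cut off the potential at high energy, construct a Moser map to the regularized density, and approximate that map. This leaves three questions.
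\begin{itemize}
\item \textbf{Gaussian priors:} Is there a regular map from the Gaussian to the true Boltzmann distribution? This is raised in the introduction of \cite{RF26}.
\item \textbf{Bounded priors:} The approximation in \cite{RF26} takes place in $W^{1,p}$ with $p$ larger than the dimension $d$. For which $p$ is the regularization of the potential necessary?
\item \textbf{The price of accuracy:} How fast must the Lipschitz constant of a generator grow as its error tends to zero?
\end{itemize}

Our main result, Theorem \ref{thm:main}, answers the first question. There is an injective exact transport map whose derivatives of all positive orders are bounded on $\R^d$. This holds for a large class of densities built from semialgebraic functions, which we call tame. Within this class the obvious necessary condition, sub-Gaussian tails, is sufficient.

For the second question the threshold is $p=d$. For the third the answer depends on the prior. Total variation error $\eps$ costs a Lipschitz constant $\eps^{-1/d+o(1)}$ for the priors of \cite{RF26} on a ball (Proposition \ref{prop:lower} and Theorem \ref{thm:sharp}). For the Gaussian prior a constant independent of $\eps$ suffices (Theorem \ref{thm:flows}).

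Lipschitz images of the Gaussian have been studied intensively since Caffarelli's contraction theorem \cite{Caf00}. The heat flow of Kim and Milman \cite{KM12} reaches semi-log-concave measures of bounded support \cite{MS23}, log-Lipschitz perturbations \cite{FMS24}, and asymptotically log-concave measures \cite{CCE25}. Higher derivatives are controlled for bounded perturbations in \cite{Ste24,CP26}. Closest to our setting is \cite[Theorem 3]{Ste24}, on densities on a ball which vanish at its boundary with a radial profile. There the map is Lipschitz, and the bounds on higher derivatives grow at infinity. None of these results allows the density to vanish inside its support. For Coulomb gases, Poincar\'e and logarithmic Sobolev inequalities are known, in some regimes uniformly in the particle number \cite{BCF18,Ros26,GLNW26}, but these do not supply a transport map. Approximation by bi-Lipschitz flows is studied in \cite{IS26}, and lower bounds for Lipschitz constants of generators appear in \cite{CCDD20,SDDD22,VNCR22}.

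Our construction sends the far tail of the Gaussian to the collision set. The complement of this set is not diffeomorphic to $\R^d$, so it must also be cut open. The difficulty is to keep the derivatives bounded where multiple collisions, cuts and container walls meet. We resolve all these singularities at once, and then take the square root of an effective energy as a radial coordinate. In the resulting coordinates the Boltzmann distribution is a log-Lipschitz perturbation of the Gaussian, to which the heat flow applies. A counterpart for sets, without measures or derivative bounds, is Fernando's theorem that every connected Nash manifold is a Nash image of Euclidean space \cite{Fer18}.

\section{Molecular potentials and tame densities}\label{sec:tame}

Consider $N\ge2$ atoms at $x=(x_1,\dots,x_N)\in\R^d$, $d=3N$. We use the potentials of \cite{RF26},
\begin{equation}\label{pot}
U(x)=\sum_{\text{bonds}}k_{ij}(|x_i-x_j|-\bar r_{ij})^2+\sum_{\text{angles}}k_{ijk}(\alpha_{ijk}-\bar\alpha_{ijk})^2+\sum_{\text{torsions}}P_{ijkl}(\phi_{ijkl})+\sum_{i<j}v_{ij}(|x_i-x_j|).
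\end{equation}
The force constants are positive, the $P_{ijkl}$ are trigonometric polynomials, and each pair potential
\[
v_{ij}(r)=A_{ij}r^{-12}-B_{ij}r^{-6}+q_iq_jr^{-1}
\]
is bounded below. The Boltzmann density on an open set $\Omega\subset\R^d$ is $\rho_1=Z^{-1}e^{-\beta U}$, with $\beta>0$.

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A \emph{Nash function} is a real analytic function with semialgebraic graph. For background see \cite{BCR98}. We call a probability density on $\R^d$, $d\ge2$, \emph{tame} if it is zero outside a connected open semialgebraic set $D$, and on $D$ has the form
\begin{equation}\label{tame}
\rho_1=p_1^{a_1}\cdots p_n^{a_n}\,\exp\bigl(-Q-\psi(\xi_1,\dots,\xi_l)\bigr).
\end{equation}
Here $Q$, $p_j$, $\xi_j$ are Nash functions on $D$, the $p_j$ are positive, the $\xi_j$ are bounded, $a_j\in\R$, and $\psi\in C^\infty(\R^l)$. Nothing further is assumed at $\partial D$. We call $\rho_1$ \emph{sub-Gaussian} if $\int e^{\eps|x|^2}\rho_1\,dx<\infty$ for some $\eps>0$.

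The molecular density is tame and sub-Gaussian whenever $\Omega$ is bounded, connected and semialgebraic, for instance a box. To see this, let $D$ be $\Omega$ without the configurations in which two atoms coincide or three are collinear. These have codimension at least two, so $D$ is connected. On $D$, the distances and the sines and cosines of all bond and torsion angles are Nash functions. Take the sines and cosines as the $\xi_j$. The angle and torsion terms are smooth functions of them, because the polar angle on the closed upper half circle extends smoothly to the plane. The other terms go into $Q$. The same argument applies to $\Omega=\R^{3N}$ if a harmonic trap is added to $U$.

Other sub-Gaussian tame densities are $e^{-Q}/Z$ for every polynomial $Q\ge c|x|^2-C$, quadratically confined Coulomb and logarithmic gases in two or more space dimensions at any temperature, and uniform densities on bounded connected open semialgebraic sets, which may have cusps.

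Throughout, $\gamma$ is the standard Gaussian measure on $\R^d$ or its density, $B$ is the open unit ball, and $T_\sharp\rho$ is the push-forward of $\rho$ under $T$. Smooth means $C^\infty$. Positive constants $c,C$ may change from line to line.

\section{The obstruction for bounded priors}

We first make the mass comparison behind \cite[Proposition 1]{RF26} quantitative. For a prior $\rho_0$ on $B$, put
\[
e_{\TV}(L)=\inf_{\Lip F\le L}\TV(F_\sharp\rho_0,\rho_1),\qquad
e_W(L)=\inf_{\Lip F\le L}W_2(F_\sharp\rho_0,\rho_1),
\]
where $F:B\to\R^d$ need not be injective.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\rho_1$ be the Boltzmann density of \eqref{pot}, with $A_{12}>0$, on a bounded open set $\Omega$ which meets $\{x_1=x_2\}$. Let $\rho_0$ be a probability density on $B$ with $\inf_B\rho_0>0$.\\[1mm]
{\rm a)} If $F_\sharp\rho_0=\rho_1$, the modulus of continuity of $F$ satisfies $\omega_F(s)\ge c\,(\log\frac1s)^{-1/12}$ for small $s$. In particular $F$ is not H\"older continuous, and $F\notin W^{1,p}(B)$ for $p>d$.\\[1mm]
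{\rm b)} As $L\to\infty$, $e_{\TV}(L)\ge L^{-d-o(1)}$ and $e_W(L)\ge L^{-d/2-o(1)}$.
\end{proposition}

\begin{proof}[\bf Proof]
Let $\Delta_r=\{|x_1-x_2|\le r\}$ and $M(r)=\int_{\Delta_r}\rho_1$. The function $U-v_{12}$ is bounded below. It is also bounded above near any point of $\Omega$ at which only atoms 1 and 2 collide. Hence
\begin{equation}\label{mass}
\log M(r)=-(\beta A_{12}+o(1))\,r^{-12}\qquad(r\to0).
\end{equation}
A ball of radius $s\le1$ centred in $B$ has $\rho_0$-mass at least $cs^d$. So if $F$ takes some value in $\Delta_r$, then
\begin{equation}\label{spread}
(F_\sharp\rho_0)(\Delta_{r+2\omega_F(s)})\ge cs^d .
\end{equation}
An exact map takes values in every $\Delta_r$, so $M(2\omega_F(s))\ge cs^d$. With \eqref{mass} and Morrey's embedding this gives a).

For b), fix $\eta\in(0,1)$ and define $r$ by $\beta A_{12}((1+3\eta)r)^{-12}=d\log L$. Then $r\to0$ and $r=L^{-o(1)}$. If $F$ takes a value in $\Delta_r$, then \eqref{spread} gives
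\[
(F_\sharp\rho_0)(\Delta_{(1+\eta)r})\ge c(\eta r/L)^d=L^{-d-o(1)},
\]
while $M((1+2\eta)r)$ is smaller by a positive power of $L$. Otherwise $F_\sharp\rho_0$ gives no mass to $\Delta_r$, while $M((1-\eta)r)=L^{-\kappa d+o(1)}$ with $\kappa=(\frac{1+3\eta}{1-\eta})^{12}$. In both cases every coupling of $F_\sharp\rho_0$ and $\rho_1$ moves a mass of at least $L^{-\kappa d-o(1)}$ over a distance of at least $\eta r/2$. Letting $\eta\to0$ proves both bounds.
\end{proof}

For the Gaussian prior, the local version of \eqref{spread} still shows that a locally H\"older exact map never takes a value in $\{x_1=x_2\}$. This excludes the Brenier map $\nabla\varphi$. Indeed, the Legendre transform of $\varphi$ is finite on a dense subset of $\Omega$, hence on $\Omega$, so a continuous $\nabla\varphi$ takes every value in $\Omega$. A different construction is needed.

\section{Construction of a smooth transport map}

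In this section $\rho_1$ is a tame density on $D$, and $\nu=\rho_1\,dx$.

\subsection{Cutting the configuration space}

An \emph{exhaustion} of an open set $O$ is a $C^2$ function $h$ on $O$ whose sublevel sets $\{h\le E\}$ are compact. We use a standard consequence of Ehresmann's fibration theorem.
\begin{itemize}
\item[$(*)$] If $h_0,h_1$ are exhaustions, and the critical points of all $(1-\tau)h_0+\tau h_1$, $\tau\in[0,1]$, lie in one compact subset of $O$, then all sufficiently high sublevel sets of $h_0$ and $h_1$ are diffeomorphic manifolds with boundary.
\end{itemize}
The differentiability class is immaterial here, since $C^1$-diffeomorphic smooth manifolds with boundary are smoothly diffeomorphic \cite[Chapter 2]{Hirsch76}.

For semialgebraic exhaustions the hypothesis of $(*)$ always holds, by a classical argument (see \cite{Dur83}). If it failed, the curve selection lemma would give a semialgebraic curve of such critical points which leaves every compact set. Along this curve $h_0$ and $h_1$ tend to $+\infty$, so both eventually have positive derivative, a contradiction. Thus the high sublevel sets of semialgebraic exhaustions have a well-defined diffeomorphism type, the \emph{core} of $O$.

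The next lemma is a semialgebraic form of the dense cell theorem of Doyle and Hocking \cite{DH62}. A related induction is used in \cite[Section 6]{Fer18}.

\begin{lemma}[A cell of full measure]\label{lem:cell}
There is an open semialgebraic set $O\subset D$ with $\dim(D\setminus O)<d$ whose core is a closed ball.
\end{lemma}

\begin{proof}[\bf Proof]
Every semialgebraic set is a finite disjoint union of Nash manifolds which are Nash diffeomorphic to open cubes \cite[Proposition 2.9.10]{BCR98}. So there are disjoint open semialgebraic sets $O_1,\dots,O_k\subset D$, whose cores are balls, such that $\Gamma=D\setminus\bigcup O_i$ has dimension less than $d$. It suffices to show that $k$ can be lowered when $k\ge2$.

Outside a closed semialgebraic subset $\Gamma'$ of dimension at most $d-2$, the set $\Gamma$ is a Nash hypersurface. Locally each of its two sides lies in a single $O_i$. Since $D\setminus\Gamma'$ is connected, at some point the two sides lie in different sets, say $O_1$ and $O_2$. Near this point choose Nash coordinates $(u,s)\in\R^{d-1}\times\R$, with $|u|,|s|<3$, in which $O_1=\{s>0\}$ and $O_2=\{s<0\}$. Set
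\[
O'=O_1\cup O_2\cup\{s=0,\ |u|<1\}.
\]
Take positive semialgebraic exhaustions $1/g_i$ of $O_i$, $i=1,2$. By interpolating with a semialgebraic $C^2$ cutoff we may assume that $g_i=s^2$ where $|u|,|s|\le2$. The sets $K_i=\{g_i\ge\eps\}$ are balls for small $\eps$, because the core does not depend on the exhaustion.

Let $\chi\ge0$ be a semialgebraic $C^2$ function supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Define $g$ on $O'$ by taking $g_i$ on $O_i$ and $0$ on the added disc, and then adding $(1-|u|^2)_+^3\chi(s)$. Then $1/g$ is a semialgebraic exhaustion of $O'$, and for small $\eps$
\[
\{g\ge\eps\}=K_1\cup K_2\cup\{s^2<\eps,\ (1-|u|^2)_+^3\ge\eps-s^2\}.
\]
The last set is a neck whose slices $s=\text{const}$ are round $(d-1)$-dimensional balls. So the core of $O'$ is a boundary connected sum of two balls, which is a ball. Replace $O_1,O_2$ by $O'$.
\end{proof}

Fix such a set $O$. It is connected, and $\nu(O)=1$. Fix also a Nash exhaustion $\theta\ge1$ of $O$. It exists by Efroymson's theorem that continuous semialgebraic functions on $O$ are uniform limits of Nash functions \cite[Theorem 8.8.4]{BCR98}, applied to $2+|x|^2+1/\operatorname{dist}(x,\R^d\setminus O)$.

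\subsection{Resolving the singularities}

A \emph{face} of a manifold with corners is the closure of a connected component of the codimension-one part of its boundary. By a \emph{compactification} of $O$ we mean a compact smooth manifold with corners $Y$, with interior $O$, in which each face $H$ has a defining function $t_H$. That is, $t_H:Y\to[0,\frac12]$ is smooth and vanishes exactly on $H$, and the $t_H$ which vanish at a given point are part of a coordinate system there.

A function on $O$ is \emph{monomial} if it equals $u\prod_Ht_H^{a_H}$, with $u$ smooth and positive on $Y$ and with real \emph{exponents} $a_H$. A measure is monomial if it is a monomial function times a smooth positive density on $Y$. Since faces are connected, both properties can be checked locally.

The following consequence of Hironaka's theorem is in essence Shiota's compactification of Nash manifolds \cite[Chapter VI]{Shi87}.

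\begin{lemma}[Monomialization]\label{lem:res}
Given Nash functions $f_1,\dots,f_k$ on $O$, there is a compactification on which Lebesgue measure is monomial, every positive $f_i$ is monomial with integer exponents, and every bounded $f_i$ extends smoothly.
\end{lemma}

\begin{proof}[\bf Proof]
Add $\theta$ and the coordinate functions $x^1,\dots,x^d$ to the list. By the Artin--Mazur theorem \cite[Theorem 8.4.4]{BCR98}, $O$ is Nash diffeomorphic to an open set of nonsingular real points of an irreducible affine real variety $X$ of dimension $d$, in such a way that all $f_i$ become polynomials. Let $X_0\supset O$ be the Zariski open set where $X$ is nonsingular and where neither $dx^1\wedge\dots\wedge dx^d$ nor any of the positive $f_i$ vanishes. Since $\theta$ is continuous on $X_0(\R)$ and exhausts $O$, the set $O$ is closed in $X_0(\R)$. So it is a connected component of $X_0(\R)$.

Take the closure of the graph of $(f_i)$ in the product of a projective space and copies of $\mathbb P^1$. Applied to this closure, Hironaka's theorem \cite{Hir64} gives a nonsingular projective real variety $\bar X\supset X_0$ such that $\bar X\setminus X_0$ is a simple normal crossings divisor and each $f_i$ extends to a morphism $\bar X\to\mathbb P^1$.

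At each real point there are local coordinates in which the components of the divisor through that point are $\{t_1=0\},\dots,\{t_j=0\}$. A rational function without zeros or poles on $X_0$ is locally a unit times a product of integer powers of $t_1,\dots,t_j$. This applies to the positive $f_i$ and to the coefficient of $dx^1\wedge\dots\wedge dx^d$. A bounded $f_i$ is finite, and therefore analytic, near the closure of $O$.

Cut $\bar X(\R)$ along the divisor, replacing each chart by the disjoint union of its $2^j$ closed orthants. Let $Y$ be the component with interior $O$. Each face lies over a single component of the divisor, so the $j$ local boundary hypersurfaces at a corner belong to distinct faces. A partition of unity now provides the defining functions.
\end{proof}

A smooth vector field $V$ on a compactification $Y$ is \emph{outward} if $Vt_H<0$ on $H$ for every face $H$. Such fields exist, again by a partition of unity. An exhaustion $h$ of $O$ is \emph{adapted} to $Y$ if $Vh\to+\infty$ at $\partial Y$ for every outward $V$. The logarithm of a monomial whose exponents are all negative is adapted. By $(*)$, all adapted exhaustions have diffeomorphic high sublevel sets. We call their type the \emph{core} of $Y$.

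\subsection{Turning walls into Gaussian tails}

A \emph{model} of $\nu$ consists of a compactification $Y$ and a function $R\ge1$ on $O$ such that
\begin{enumerate}
\item[(M1)] $R$ is monomial with integer exponents $-b_H\le0$;
\item[(M2)] $\nu=e^{-R^2/2}\,m$ for a monomial measure $m$;
\item[(M3)] the map $x\mapsto x/R(x)$ extends smoothly to $Y$;
\item[(M4)] the core of $Y$ is a closed ball.
\end{enumerate}
A face with $b_H=0$ is called a \emph{wall}. Walls arise, for example, from the container and from the cuts of Lemma \ref{lem:cell}. We remove them by a logarithmic change of the smooth structure, a device used for other purposes in \cite{HMM95}.

\begin{proposition}[A model without walls]\label{prop:model}
If $\rho_1$ is sub-Gaussian, then $\nu$ has a model with $b_H\ge1$ for every face $H$.
\end{proposition}

\begin{proof}[\bf Proof]
\emph{Step 1: growth of $Q$.} Choose $\eps>0$ with $\int e^{\eps|x|^2}d\nu<\infty$. We claim that $w=Q-\eps|x|^2$ is bounded below on $O$. Apply Lemma \ref{lem:res} to the $p_j$, to $\langle w\rangle=\sqrt{1+w^2}$ and to $w/\langle w\rangle$. Suppose that $w\to-\infty$ along a sequence converging to a point of $Y$. Near this point $w\le-\frac12\langle w\rangle$, by continuity of $w/\langle w\rangle$. The monomial $\langle w\rangle\ge1$ has nonpositive exponents and is unbounded near the point. So $\langle w\rangle\ge c/t_H$ for some face $H$ through it. Then $e^{-w}$ is not integrable against any monomial measure. As $\psi(\xi)$ is bounded, this contradicts the choice of $\eps$.

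\emph{Step 2: a first model.} By Step 1 we can put $R=\sqrt{2(Q+C)}$, with $C$ so large that $R^2\ge1+2\eps|x|^2$. Apply Lemma \ref{lem:res} to the positive functions $R,\theta,p_j$ and the bounded functions $x^i/R,\xi_j$. Then (M1)--(M3) hold. All exponents of $\theta$ are negative, so $\log\theta$ is adapted, and Lemma \ref{lem:cell} gives (M4).

It remains to show that a model with a wall $H$ can be replaced by one with fewer walls.

\emph{Step 3: a logarithmic coordinate.} Let $a-1$ be the exponent of $m$ at $H$. Near a point of $H$ lying on no other face, $R$ is bounded. Since $\nu$ is finite, $a>0$. Put
\[
y=\sqrt{2a\log(1/t_H)},\qquad s=1/y .
\]
Cover $H$ by charts whose coordinates include the defining functions of the faces they meet, and replace the coordinate $t_H$ by $s$ in all of them. Because $t_H=e^{-1/(2as^2)}$ is a smooth function of $s\ge0$, the transition maps remain smooth. We obtain a new compactification, in which $H$ is defined by a multiple of $s$. Smooth functions remain smooth, and $R$ remains monomial because $b_H=0$. The identity
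\[
t_H^{a-1}\,|dt_H|=a^{-1}e^{-y^2/2}s^{-3}\,|ds|
\]
shows that
\[
\nu=e^{-\tilde R^2/2}\,\tilde m,\qquad\tilde R=\sqrt{R^2+y^2},
\]
with $\tilde m$ monomial. The exhaustion $\log y-\sum_{G\ne H}\log t_G$ is adapted to both compactifications, so the core is unchanged.

\emph{Step 4: making $\tilde R$ monomial.} The monomial $q=R/y$ has exponent $1$ at $H$ and an integer exponent $-c_G\le0$ at every other face $G$. Suppose that some face meeting $H$ has $c_G\ge1$. Choose one with $c_G$ maximal, and blow up $H\cap G$. This means that each chart with coordinates $(s,t_G,\dots)$ is replaced by the two charts $(s,t_G/s,\dots)$ and $(s/t_G,t_G,\dots)$.

The result is again a compactification of $O$. The faces $H$ and $G$ are now disjoint, and are defined by multiples of $s/(s+t_G)$ and $t_G/(s+t_G)$. The new faces are the components of $\{s+t_G=0\}$. Smooth functions stay smooth, and monomial functions and measures stay monomial. The exponent of a monomial function at a new face is the sum of its exponents at $H$ and $G$. In particular a monomial with negative exponents at all faces keeps this property, so the core is unchanged.

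At the new faces $q$ has exponent $-(c_G-1)\le0$. Thus each blow-up lowers either the largest $c_G$ among the faces meeting $H$, or the number of such faces attaining it. After finitely many blow-ups, $c_G=0$ for every other face meeting $H$. Then $q$ is smooth near $H$, and $1/q$ is smooth off $H$. The formulas
\[
\tilde R=y\sqrt{1+q^2}=R\sqrt{1+q^{-2}},\qquad
\frac R{\tilde R}=\frac q{\sqrt{1+q^2}}=\frac1{\sqrt{1+q^{-2}}}
\]
show that $\tilde R$ is monomial with nonpositive integer exponents, and that $x/\tilde R=(x/R)(R/\tilde R)$ is smooth. So we have a model. Since $\tilde R\ge\max(R,y)$, the function $\tilde R$ tends to infinity at $H$, at every new face, and at every old face which was not a wall. The number of walls has decreased.
\end{proof}

\subsection{The energy as a radial coordinate}

The next proposition contains the main estimate. At distance $\delta$ from $\partial Y$, the measure $m$ varies on the scale $\delta$. Taking $R$ as the radius magnifies this scale to $R\delta$, which is bounded below when there are no walls.

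\begin{proposition}[Reduction to a perturbed Gaussian]\label{prop:polar}
If $\nu$ has a model without walls, there are a smooth diffeomorphism $\Psi:\R^d\to O$ and a smooth function $\lambda$ on $\R^d$ with $\Psi_\sharp(e^\lambda\gamma)=\nu$ and
\[
\sup_{\R^d}\bigl(|D^k\Psi|+|D^k\lambda|\bigr)<\infty\qquad\text{for all }k\ge1.
\]
\end{proposition}

\begin{proof}[\bf Proof]
\emph{Step 1: the map.} Put $\delta=\min_Ht_H$, $\ell=\log R$ and $b=\sum_Hb_H$. Since all $b_H\ge1$,
\begin{equation}\label{Rdelta}
c\,\delta^{-1}\le R\le C\delta^{-b}.
\end{equation}
Fix an outward field $V$. We have $V\ell=\sum_Hb_H(-Vt_H)/t_H+O(1)$, and each summand lies between $c/t_H-C$ and $C/t_H$. So for large $E$,
\begin{equation}\label{Vl}
c\le\delta\,V\ell\le C\qquad\text{on }\{R\ge E\}.
\end{equation}
As $\ell$ is adapted, (M4) gives, for large $E$, a diffeomorphism $\iota:\{|z|\le E\}\to\{R\le E\}$.

Embed $Y$ in a manifold without boundary of the same dimension, and extend $V$ with compact support. Smooth functions and densities on $Y$ are extended as needed. For $\omega\in S^{d-1}$, let $\sigma\mapsto P(\omega,\sigma)$ be the trajectory of $V$ starting at $\iota(E\omega)$. Since $V$ is transversal to $\{R=E\}$, the map $P$ is a local diffeomorphism on $S^{d-1}\times\R$.

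By \eqref{Rdelta} and \eqref{Vl}, $\partial_\sigma\ell\ge ce^{\ell/b}$ along each trajectory until it first reaches $\partial Y$. Thus $R$ increases from $E$ to $\infty$ within a time bounded independently of $\omega$. Let $\sigma(r,\omega)$ be the first time at which $R=r$, and set
\[
\Psi(r\omega)=P(\omega,\sigma(r,\omega)),\qquad r\ge E.
\]
Every point of $\{R\ge E\}$ flows backwards within this set to a unique point of $\{R=E\}$. So $\Psi$ is a diffeomorphism from $\{|z|\ge E\}$ onto $\{R\ge E\}$. Glue it to $\iota$, and smooth the result in a thin collar of $\{|z|=E\}$ \cite[Section 8.1]{Hirsch76}. We obtain a diffeomorphism $\Psi:\R^d\to O$, given by the above formula for $|z|\ge E+1$. In particular $R(\Psi(z))=|z|$ there. Define $\lambda$ by $\Psi^*\nu=e^\lambda\gamma$. By compactness, only the region $|z|>E+1$ needs estimates.

\emph{Step 2: rescaling.} Fix $z_0=r_0\omega_0$ in this region, and let $\sigma_0=\sigma(r_0,\omega_0)$ and $\delta_0=\delta(\Psi(z_0))\le1$. Near $\Psi(z_0)$, use the coordinates $(w,v)\in\R^{d-1}\times\R$ given by
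\[
(w,v)\mapsto P\bigl(\exp_{\omega_0}(\delta_0w),\,\sigma_0+\delta_0v\bigr),
\]
where $\exp$ is the exponential map of the sphere. Call a function \emph{controlled} if each of its derivatives of order at least one, at the base point, is bounded independently of $z_0$.

Since $(\omega_0,\sigma_0)$ stays in a compact set, $f/\delta_0$ is controlled for every smooth function $f$ on $Y$ or on $S^{d-1}\times\R$. Since $t_H\ge\delta_0$ at the base point, each $\log t_H$ is controlled. Hence $\ell$ is controlled. So is the function $\mu$ defined by $P^*m=e^\mu\,d\omega\,d\sigma$, which is a smooth function plus a linear combination of the $\log t_H$.

By \eqref{Vl}, $\partial_v\ell=\delta_0V\ell\in[c,C]$ at the base point. Therefore $\log\partial_v\ell$ is controlled. Moreover, by implicit differentiation, $v$ is a controlled function of $(w,\ell)$.

Now write $z=z_0+r_0\delta_0\zeta$. At the point $\Psi(z)$ we have
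\[
w=\frac1{\delta_0}\exp_{\omega_0}^{-1}\Bigl(\frac{\omega_0+\delta_0\zeta}{|\omega_0+\delta_0\zeta|}\Bigr),\qquad
\ell=\log r_0+\log|\omega_0+\delta_0\zeta|,
\]
and these are controlled functions of $\zeta$. By the chain rule, every controlled function $g$ of $(w,v)$ is a controlled function of $\zeta$. In other words,
\begin{equation}\label{scale}
|D^k(g\circ\Psi)(z_0)|\le C_k(r_0\delta_0)^{-k}\qquad(k\ge1).
\end{equation}

\emph{Step 3: the bounds.} By \eqref{Rdelta}, $r_0\delta_0\ge c$. We have $\partial_r\sigma=\delta_0/(r\,\partial_v\ell)$ and $dr\,d\omega=r^{1-d}dz$. So (M2) gives, near $z_0$,
\[
\lambda=\mu-\log(r^d)-\log\partial_v\ell+\text{const}.
\]
Each term is controlled, and \eqref{scale} bounds $D^k\lambda(z_0)$ uniformly in $z_0$.

By (M3), $f=x/R$ is smooth on $Y$. Applying \eqref{scale} to $f/\delta_0$, we find for $k\ge1$
\[
|D^k(f\circ\Psi)(z_0)|\le C_k\,r_0^{-1}(r_0\delta_0)^{1-k}\le C_k'\,r_0^{-1}.
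\]
Since $f$ is bounded and $\Psi(z)=|z|\,f(\Psi(z))$, the Leibniz rule bounds $D^k\Psi(z_0)$ uniformly as well.
\end{proof}

\subsection{Correcting the density}

The remaining factor $e^\lambda$ is produced by the heat flow of \cite{KM12}. The Lipschitz bound in the next lemma is due to \cite{FMS24}, and higher derivatives are treated in \cite{Ste24} for bounded $\lambda$. Under our hypotheses the proof is short.

\begin{lemma}[Heat flow]\label{lem:heat}
Let $\lambda$ be smooth with bounded derivatives of all positive orders, and let $\int e^\lambda d\gamma=1$. Then $e^\lambda\gamma=\Phi_\sharp\gamma$ for a smooth diffeomorphism $\Phi$ of $\R^d$ with bounded derivatives of all positive orders.
\end{lemma}

\begin{proof}[\bf Proof]
For $\tau\in[0,1]$ put
\[
f_\tau(z)=\int e^{\lambda}\bigl(\tau z+\sqrt{1-\tau^2}\,y\bigr)\,d\gamma(y),\qquad
j_\tau(z)=\int(\nabla e^{\lambda})\bigl(\tau z+\sqrt{1-\tau^2}\,y\bigr)\,d\gamma(y).
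\]
Then $f_0=1$, $f_1=e^\lambda$ and $\nabla f_\tau=\tau j_\tau$. From $|D^ke^\lambda|\le C_ke^\lambda$ we get $|D^kf_\tau|+|D^kj_\tau|\le C_k'f_\tau$. So the field $v_\tau=j_\tau/f_\tau$ and all its spatial derivatives are continuous and bounded on $[0,1]\times\R^d$. The Ornstein--Uhlenbeck equation $-\tau\partial_\tau f_\tau=\Delta f_\tau-z\cdot\nabla f_\tau$ can be written as
\[
\partial_\tau(f_\tau\gamma)+\nabla\cdot(f_\tau\gamma\,v_\tau)=0 .
\]
Hence the time-one flow $\Phi$ of $v_\tau$ pushes $\gamma$ to $e^\lambda\gamma$. Its derivatives are bounded by Gr\"onwall's inequality and induction on the order.
\end{proof}

\subsection{Main result}

\begin{theorem}[Smooth exact transport from the Gaussian]\label{thm:main}
For a tame density $\rho_1$ on $D\subset\R^d$, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\rho_1$ is sub-Gaussian.
\item[\rm(ii)] There is a constant $C$ with $\operatorname{Ent}_{\rho_1}(f^2)\le C\int|\nabla f|^2\rho_1$ for all smooth Lipschitz $f$ on $\R^d$.
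\item[\rm(iii)] $\rho_1=T_\sharp\gamma$ for a Lipschitz map $T$.
\item[\rm(iv)] $\rho_1=T_\sharp\gamma$ for a smooth diffeomorphism $T$ from $\R^d$ onto a dense open semialgebraic subset of $D$, with
\[
\sup_{z\in\R^d}|D^kT(z)|<\infty\qquad\text{for every }k\ge1.
\]
\end{enumerate}
In particular, {\rm(iv)} holds for the Boltzmann density of every potential \eqref{pot}, for every number of atoms and every temperature, on any bounded connected open semialgebraic set or in a harmonic trap.
\end{theorem}

\begin{proof}[\bf Proof]
Assume (i). Propositions \ref{prop:model} and \ref{prop:polar} provide $\Psi$ and $\lambda$, and Lemma \ref{lem:heat} provides $\Phi$. The map $T=\Psi\circ\Phi$ satisfies (iv). Clearly (iv) implies (iii). The Gaussian logarithmic Sobolev inequality passes to Lipschitz images, which gives (ii), and (ii) implies (i) by Herbst's argument \cite[Chapter 5]{BGL14}. The last assertion follows from section \ref{sec:tame}.
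\end{proof}

\section{Consequences for Boltzmann generators}

\subsection{Gaussian priors}

Normalizing flows are usually bijections of the whole space, whereas $T$ omits a null set. Passing to bijections costs nothing in the Lipschitz constant.

\begin{theorem}[Lipschitz constants independent of the accuracy]\label{thm:flows}
Let $\rho_1$ be tame and sub-Gaussian. There is a constant $L$ such that for every $\eps>0$ some $L$-Lipschitz smooth diffeomorphism $F$ of $\R^d$ onto itself satisfies
\[
\TV(F_\sharp\gamma,\rho_1)+W_2(F_\sharp\gamma,\rho_1)<\eps.
\]
\end{theorem}

\begin{proof}[\bf Proof]
Take $T$ from Theorem \ref{thm:main}, and let $L=\Lip T$. After composing with a reflection, which preserves $\gamma$, we may assume that $T$ preserves orientation. Fix $n>0$. By the disc theorem \cite{Pal60}, the restriction of $T$ to $\{|z|\le n+1\}$ extends to a diffeomorphism $T_n$ of $\R^d$ which is the identity outside a compact set.

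Choose a smooth bijection $k$ of $[0,\infty)$ such that $0<k'\le1$, $k(r)=r$ for $r\le n$, and
\[
\max\{k'(r),k(r)/r\}\le L/\Lip T_n\qquad\text{wherever }k(r)\ge n+1.
\]
It suffices to let $k$ grow very slowly after reaching $n+\frac12$. Then $F(z)=T_n(k(|z|)z/|z|)$ is a diffeomorphism with $|DF|\le L$, and $F=T$ on $\{|z|\le n\}$. So the total variation error is at most $\gamma(|z|>n)$, and the Wasserstein error is at most $2L\,\|(|z|-n)_+\|_{L^2(\gamma)}$. Both tend to zero as $n\to\infty$.
\end{proof}

\subsection{Bounded priors}

Theorem \ref{thm:main} also lets us concentrate all singularities of the map at a single boundary point of the reference domain. This shows that the Sobolev threshold and the rates in Proposition \ref{prop:lower} are optimal.

\begin{theorem}[Sharpness of the lower bounds]\label{thm:sharp}
In the setting of Proposition \ref{prop:lower}, suppose that $\Omega$ is connected and semialgebraic and that $\rho_0$ is Lipschitz.\\[1mm]
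{\rm a)} There is an injective, locally Lipschitz map $S:B\to\Omega$ with $S_\sharp\rho_0=\rho_1$ which belongs to $W^{1,p}(B)$ for every $p<d$.\\[1mm]
{\rm b)} As $L\to\infty$, $e_{\TV}(L)=L^{-d+o(1)}$ and $e_W(L)=L^{-d/2+o(1)}$. Both rates are attained by injective maps into $\Omega$.
\end{theorem}

\begin{proof}[\bf Proof]
By \cite[Theorem 2 a)]{RF26}, any two Lipschitz probability densities on $B$ which are bounded below are related by a bi-Lipschitz transport map. So we may assume that $\rho_0$ is proportional to $(1+|z|^2)^{-d}$. Under stereographic projection this is the uniform measure on a hemisphere.

A quarter turn of the sphere induces a M\"obius map $G_1$ from $B$ onto the half-space $\{y^1>0\}$. It preserves the measure $(1+|z|^2)^{-d}dz$ and sends one point $z_*\in\partial B$ to infinity. Being a spherical isometry, it satisfies
\[
|DG_1(z)|\le1+|G_1(z)|^2\le C|z-z_*|^{-2}.
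\]
Let $G_2(y)=g(|y|)y/|y|$, with $g$ increasing, push the normalized density $(1+|y|^2)^{-d}$ on $\R^d$ to $\gamma$. Equating the tail masses shows that $g$ is locally Lipschitz on $[0,\infty)$, with $g(r)\sim\sqrt{2d\log r}$ and $g'(r)\sim d/(rg(r))$ at infinity. Thus
\[
|DG_2(y)|\le C(1+|y|)^{-1}\sqrt{\log(2+|y|)}.
\]
The map $G_2\circ G_1$ pushes $\rho_0$ to the Gaussian conditioned on the half-space. Let $G_3$ double the polar angle in the plane of the first two coordinates. On the open half-space it is injective and $2$-Lipschitz, and it pushes the conditioned Gaussian to $\gamma$.

With $T$ from Theorem \ref{thm:main}, the map $S=T\circ G_3\circ G_2\circ G_1$ is injective and exact, and
\begin{equation}\label{point}
|DS(z)|\le\frac C{|z-z_*|}\sqrt{\log\frac3{|z-z_*|}} .
\end{equation}
This proves a).

For b), let $0<\eta\le\frac12$ and $J(z)=z-\frac12(\eta-|z-z_*|)_+\,z_*$. This map differs from the identity by a $\frac12$-Lipschitz map, so it is injective. It maps $B$ into itself. Moreover $(z-z_*)\cdot z_*\le0$ on $B$, so
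\[
|J(z)-z_*|\ge\max\{|z-z_*|,\tfrac12(\eta-|z-z_*|)\}\ge\eta/3.
\]
By \eqref{point} and the convexity of $B$, the injective map $F=S\circ J$ has $\Lip F\le C\eta^{-1}\sqrt{\log(1/\eta)}$. It agrees with $S$ outside a set of mass at most $C\eta^d$. As $\Omega$ is bounded, both $\TV(F_\sharp\rho_0,\rho_1)$ and $W_2^2(F_\sharp\rho_0,\rho_1)$ are at most $C\eta^d$. Take $\eta$ to be a large multiple of $L^{-1}\sqrt{\log L}$, and combine with Proposition \ref{prop:lower} b).
\end{proof}

\section{Discussion and Conclusions}

Whether collisions force transport maps to be irregular depends on the prior. For a prior bounded below on a ball they do, with the exponents found above. For the Gaussian they do not, and the potential need not be regularized. If a bounded reference domain is desired, one can truncate the prior instead. The Gaussian conditioned on a large ball is mapped by $T$ to the Boltzmann distribution conditioned on a set of nearly full mass, with derivative bounds independent of the radius.

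Some structural assumption like tameness is necessary. Take two atoms in a box with $\beta U=r^{-12}(2+\sin\frac1r)$, $r=|x_1-x_2|$. This potential is smooth off the collision set, bounded below, and tends to infinity at collisions, which are the qualitative properties singled out in \cite{RF26}. Let $s=2\pi n$, and let a test function pass from $0$ to $1$ as $1/r$ runs through $[s+\frac\pi6,s+\frac{5\pi}6]$. Up to powers of $n$, its Dirichlet energy is at most $e^{-5s^{12}/2}$, while the next well gives it a variance of at least $e^{-2s^{12}}$ for large $n$. So the Poincar\'e inequality fails, and no Lipschitz transport from the Gaussian exists.

Our results concern a fixed system. The constants come from resolution of singularities and compactness, and we have no estimate of their dependence on $N$ or $\beta$. The containers are semialgebraic, whereas \cite{RF26} allows arbitrary $C^3$ domains, and the endpoint $p=d$ remains open. The bounds apply to the sampling direction only: for bounded $\Omega$ the inverse of $T$ is unbounded, as it is for any injective exact map from the Gaussian. Finally, we have not shown that a particular architecture such as RealNVP attains the Lipschitz bound of Theorem \ref{thm:flows}.

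\end{document}
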